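\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newtcolorbox{graybox}{enhanced, frame hidden, sharp corners, colback=black!6,
    left=2pt, right=2pt, top=2pt, bottom=2pt}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ft}{f_{\boldsymbol{\theta}}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
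\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Contraction of Fixed-Point RNNs:\\ A Proof without Unrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Fixed-Point RNN evaluates a dense linear recurrent neural network (RNN) by calling a diagonal one repeatedly. The main theorem of \citet{movahedi2025} supports this procedure by stating that each call is a contraction. Its published proof unrolls the recurrence and bounds a matrix Neumann series, using an estimate that fails on long sequences when two channels decay at different rates. In this paper, we prove the theorem by applying one triangle inequality to the recurrence itself, which also gives the optimal length-independent Lipschitz constant. We use the convention of the original paper that the gates are nonnegative. Its theorem statement leaves this convention out, and we show that the claim is false without it. For gates of arbitrary sign, we determine exactly when a length-independent contraction holds.
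\end{abstract}

\section{Introduction}\label{sec:intro}

Linear RNNs with diagonal transitions, such as Mamba~\citep{gu2023} and Griffin~\citep{de2024}, are attractive sequence mixers because they can be evaluated in parallel over time. The price is that their channels never interact inside the recurrence, which limits state-tracking~\citep{merrill2024}. \citet{movahedi2025} restore the interaction by feeding the output of a diagonal RNN back into it through a channel mixer $\bQ$:
\begin{align}\label{eqn:rnn}
    \ft:(\bx,\bh)\mapsto\bh', &&
    \bh'_t=\bL\bh'_{t-1}+(\bI-\bL)\big(\bQ\bB_t\bx_t+(\bI-\bQ)\bh_t\big).
\end{align}
A fixed-point of this map is the trajectory of a dense RNN. Their main theorem (Thm.~3.1 there) is the guarantee that iteration finds it: for constant $\bL$ and $\bQ$ with $\norm{\bL}_2<1$ and $\norm{\bI-\bQ}_2<1$, the Lipschitz constant of $\ft$ in $\bh$ is claimed to be less than $1$. Their second theorem, on gradients, takes this conclusion as a hypothesis.

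Two questions about this guarantee guide our work:
\begin{enumerate}[itemsep=0pt, leftmargin=*]
    \item The gate $\bI-\bL$ is meant to offset the accumulation of inputs over time. Can this cancellation be seen without solving the recurrence?
    \item For which $\bL$ and $\bQ$ does the guarantee hold, and with what constant?
\end{enumerate}

The first question becomes easy if we look at \emph{one channel over all times}, where the original proof looks at all channels at one time. The output $u$ of a channel with gate $\lambda\in[0,1)$ is a convex combination of its own delayed copy and its input $v$. A delay does not increase the Euclidean norm, so
\begin{equation}\label{eqn:idea}
    \norm{u}_2\le\lambda\norm{u}_2+(1-\lambda)\norm{v}_2,
    \qquad\text{that is,}\qquad \norm{u}_2\le\norm{v}_2 .
\end{equation}
The theorem follows by adding up the squares over the channels.

\paragraph{Summary.} We give an elementary and self-contained account of the contraction theorem:
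\begin{enumerate}[itemsep=0pt]
    \item We prove it from Eq.~\ref{eqn:idea} for every dimension, sequence length and contractive $\bI-\bQ$, and for all gates in $[0,1)$, with Lipschitz constant $\norm{\bI-\bQ}_2$ (Thm.~\ref{thm:main}).
    \item We show that this is its full range of validity. Read literally, the printed hypothesis also admits negative gates, and every such $\bL$ yields a counterexample (Prop.~\ref{prop:sign}).
    \item As a complement, we compute the best length-independent Lipschitz constant for gates of any sign (Thm.~\ref{thm:exact}). The proof of Thm.~\ref{thm:main} does not use this result.
\end{enumerate}

\section{Background}\label{sec:background}

Throughout, $\bL=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\bQ$ are real $d\times d$ matrices, and we call the $\lambda_i$ \emph{gates}. Eq.~\ref{eqn:rnn} runs over $t=1,\dots,T$ from $\bh'_0=\mathbf{0}$, and the terms $\bB_t\bx_t$ do not depend on $\bh$. A sequence $\bh\in\mathbb{R}^{T\times d}$ has time steps $\bh_t\in\mathbb{R}^d$ and channels $\bh_{:,i}\in\mathbb{R}^T$. As in \citet{movahedi2025}, it is measured by the Euclidean norm of its concatenated states. To keep this apart from the spectral norm $\norm{\cdot}_2$ of a matrix, we write
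\begin{equation}\label{eqn:norm}
    \norm{\bh}_F^2=\sum_{t=1}^T\norm{\bh_t}_2^2=\sum_{i=1}^d\norm{\bh_{:,i}}_2^2 .
\end{equation}

\paragraph{Nonnegative Gates.} The gates of \citet[Sec.~3.3 and App.~C.1]{movahedi2025} follow Mamba or Griffin and hence lie in $(0,1)$, and their App.~B.2 lists $\mathbf{0}\preceq\bL_t$ among the standard assumptions. Their proof relies on the sign as well: it bounds the partial sums of $\sum_k\bL^k$ by $(\bI-\bL)^{-1}$, which already for the first partial sum requires $\lambda_i\ge0$. Under this convention, $\norm{\bL}_2<1$ means $\lambda_i\in[0,1)$ for all $i$.

\paragraph{The Original Argument.} The proof in \citet[App.~B.1]{movahedi2025} writes the output at time $t$ as a sum over the past, splits its norm into four factors, and invokes the Neumann series to claim
\begin{equation}\label{eqn:neumann}
    \Big\lVert\sum_{k=0}^{t}\bL^k\Big\rVert_2\cdot\norm{\bI-\bL}_2\le1 .
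\end{equation}
However, the first factor is governed by the largest gate and the second by the smallest. For $\bL=\operatorname{diag}(\frac14,\frac34)$ and $t=1$, the product is $\frac{21}{16}$. For gates in $[0,1)$ it tends to $(1-\lambda_{\min})/(1-\lambda_{\max})$, which exceeds $1$ unless all gates agree. Moreover, the argument bounds a single output step, while a contraction needs a bound on the whole output sequence. Our proof avoids both issues.

\paragraph{Related Works.} The scalar fact that an exponential moving average does not increase the $\ell_2$ norm is classical. It is commonly obtained by unrolling and applying Young's or Jensen's inequality, as in analyses of momentum~\citep[e.g.][App.~D.5]{jin2026}, or from the transfer function of the filter. Absorbing a term into the left-hand side, as in Eq.~\ref{eqn:idea}, is also a standard device; it drives the short proof of Banach's theorem by \citet{palais2007}. Among results on RNNs, the closest is \citet[Prop.~1]{dubinin2026}, who bound normalized recurrences in the maximum norm by induction over time. Applied to Eq.~\ref{eqn:rnn}, their bound gives a contraction when the absolute row sums of $\bI-\bQ$ are below $1$, which does not follow from $\norm{\bI-\bQ}_2<1$. \citet[Prop.~3]{gonzalez2026} bound the rate of related parallel iterations by a product of separate operator norms. Finally, explicit gain formulas in the spirit of Thm.~\ref{thm:exact} are known in control theory for symmetric systems~\citep{tan2001}. Our contribution is the reduction of the Fixed-Point RNN theorem to Eq.~\ref{eqn:idea}, together with its exact scope.

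\section{Contraction Channel by Channel}\label{sec:contraction}

In this section, we first state the contraction theorem with an explicit constant (Sec.~\ref{sec:main}). We then explain what happens for negative gates (Sec.~\ref{sec:sign}), and close with the consequences for the fixed-point iteration (Sec.~\ref{sec:implications}).

\subsection{From Time Steps to Channels}\label{sec:main}

Fix $\bx$ and two sequences $\bh,\bg$. We follow their difference through the layer by setting $\bw=\bh-\bg$ and $\bu=\ft(\bx,\bh)-\ft(\bx,\bg)$. Subtracting two copies of Eq.~\ref{eqn:rnn} cancels the input and leaves
\begin{align}\label{eqn:difference}
    \bv_t:=(\bI-\bQ)\bw_t, &&
    \bu_t=\bL\bu_{t-1}+(\bI-\bL)\bv_t, &&
    \bu_0=\mathbf{0}.
\end{align}
The map $\bw\mapsto\bv$ treats each time step separately, and the map $\bv\mapsto\bu$ treats each channel separately. These two stages match the two sums in Eq.~\ref{eqn:norm}, which leads to the main theorem:

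\begin{graybox}
\begin{restatable}{theorem}{thmmain}\label{thm:main}
    Suppose the gates in Eq.~\ref{eqn:rnn} lie in $[0,1)$. For every length $T$, input $\bx$, and $\bh,\bg\in\mathbb{R}^{T\times d}$,
    \[
        \norm{\ft(\bx,\bh)-\ft(\bx,\bg)}_F\le\norm{\bI-\bQ}_2\,\norm{\bh-\bg}_F .
    \]
    In particular, $\ft(\bx,\cdot)$ is a contraction whenever $\norm{\bI-\bQ}_2<1$. Proof in App.~\ref{app:main}.
\end{restatable}
\end{graybox}

Intuitively, the stages divide the work: \textbf{(1)} the channel mixer shrinks every time step, and \textbf{(2)} the sequence mixer enlarges no channel. No relation between $\bL$ and $\bQ$, such as commutativity, is needed. Since $\norm{\bu_t}_2\le\norm{\bu}_F$, the theorem also contains the single-step inequality at which the original proof aims.

\subsection{Gates of Arbitrary Sign}\label{sec:sign}

If $\lambda_i<0$, the input gate $1-\lambda_i$ exceeds $1$ and amplifies its channel. For instance, take $d=T=1$, $\bL=-\frac12$, $\bQ=\frac15$ and $\bB_1\bx_1=1$. Both printed norm conditions hold, but $\ft(\bx,h)=0.3+1.2\,h$, and the iteration diverges from $h=0$. In fact, one negative gate always suffices to lose the guarantee:

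\begin{graybox}
\begin{restatable}{proposition}{propsign}\label{prop:sign}
    If $\bL$ has a negative entry, there is a $\bQ$ with $\norm{\bI-\bQ}_2<1$ such that $\ft(\bx,\cdot)$ is not a contraction for any $T$, any $\bx$, and any norm on $\mathbb{R}^{T\times d}$. Proof in App.~\ref{app:sign}.
\end{restatable}
\end{graybox}

Thus, among diagonal $\bL$ with $\norm{\bL}_2<1$, Thm.~\ref{thm:main} covers precisely those for which the original claim is true for all admissible $\bQ$. Negative gates can still be used if the mixer compensates for them, and the following formula says by how much:

\begin{graybox}
\begin{restatable}{theorem}{thmexact}\label{thm:exact}
    Suppose the gates lie in $(-1,1)$, and put $\bK=(\bI+\bL)^{-1}(\bI-\bL)$. The least Lipschitz constant of $\ft(\bx,\cdot)$ in $\norm{\cdot}_F$ that is valid for all lengths $T$ equals
    \[
        L=\max\big\{\norm{\bI-\bQ}_2,\ \norm{\bK(\bI-\bQ)}_2\big\}.
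    \]
    Proof in App.~\ref{app:exact}.
\end{restatable}
\end{graybox}

The two terms are the responses to constant and to alternating sequences. For nonnegative gates we have $\norm{\bK}_2\le1$, so $L=\norm{\bI-\bQ}_2$. The constant in Thm.~\ref{thm:main} is therefore the best length-independent one for every pair $\bL,\bQ$ that it covers.

\subsection{Algorithmic Implications}\label{sec:implications}

By the theorem of \citet{banach1922}, a contraction of a nonempty complete metric space has exactly one fixed-point. For gates in $[0,1)$ and $q=\norm{\bI-\bQ}_2<1$, let $\bh^*$ be the fixed-point of $\ft(\bx,\cdot)$. Applying Thm.~\ref{thm:main} to the iterates $\bh^\ell=\ft(\bx,\bh^{\ell-1})$, started at $\bh^0=\mathbf{0}$, gives
\begin{equation}\label{eqn:rate}
    \lVert\bh^\ell-\bh^*\rVert_F\le q^\ell\norm{\bh^*}_F .
\end{equation}
As $q\le e^{-(1-q)}$, relative error $\varepsilon\in(0,1)$ is reached within $\lceil\log(1/\varepsilon)/(1-q)\rceil$ iterations. This count depends neither on $T$ nor on how close the gates are to $1$.

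\section{Discussion}\label{sec:discussion}

Solving the recurrence first creates a geometric sum, which must then be cancelled against the input gate. Eq.~\ref{eqn:idea} performs the same cancellation by dividing both sides by $1-\lambda$. As Tab.~\ref{tab:comparison} shows, this saves steps over the original argument, and also over its repair by the textbook bounds for scalar filters.

\begin{table}[h]
    \centering\small
    \begin{tabular}{lll}
        \toprule
        Route & Solves the recurrence by & Bounds the sequence mixer by\\
        \midrule
        Original (gap at Eq.~\ref{eqn:neumann}) & unrolling & Cauchy--Schwarz, matrix Neumann series\\
        Convolution & unrolling & Young or Jensen, geometric series\\
        Frequency domain & Fourier transform & Parseval, bound on the transfer function\\
        App.~\ref{app:main} & (not needed) & one triangle inequality\\
        \bottomrule
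    \end{tabular}
    \caption{\small\textit{Ingredients of four routes to the contraction theorem.}}
    \label{tab:comparison}
\end{table}

The proof also shows which hypotheses matter. The mixer may vary with the input (Rem.~\ref{rem:selective}), and signed gates become harmless under a different normalization (Rem.~\ref{rem:abs}). Time-varying gates, in contrast, can destroy Euclidean contraction (Rem.~\ref{rem:varying}). Like the original theorem, our results do not cover parameters that depend on the hidden state, as they do in FP-Mamba.

\paragraph{Conclusion} With constant gates in $[0,1)$, the diagonal RNN in Eq.~\ref{eqn:rnn} inherits the contraction of $\bI-\bQ$, because each channel only averages its input with its own past. One triangle inequality turns this observation into a proof with the optimal constant.

\appendix
\part*{Appendices}

\section{Contraction Channel by Channel (Sec.~\ref{sec:contraction})}

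All proofs use the sequences $\bw$, $\bv$ and $\bu$ of Eq.~\ref{eqn:difference}.

\subsection{Proof for Theorem~\ref{thm:main} (The diagonal RNN is a contraction)}\label{app:main}

\begin{graybox}
\thmmain*
\end{graybox}

Let $\bS(a_1,\dots,a_T)=(0,a_1,\dots,a_{T-1})$ be the delay, which does not increase the Euclidean norm. Channel $i$ of Eq.~\ref{eqn:difference} reads $\bu_{:,i}=\lambda_i\bS\bu_{:,i}+(1-\lambda_i)\bv_{:,i}$. Both coefficients are nonnegative, so
\[
    \norm{\bu_{:,i}}_2\le\lambda_i\norm{\bu_{:,i}}_2+(1-\lambda_i)\norm{\bv_{:,i}}_2 .
\]
Since $\lambda_i<1$, this says $\norm{\bu_{:,i}}_2\le\norm{\bv_{:,i}}_2$. Squaring and summing over $i$ gives
\[
    \norm{\bu}_F^2\le\norm{\bv}_F^2=\sum_{t=1}^T\norm{(\bI-\bQ)\bw_t}_2^2\le\norm{\bI-\bQ}_2^2\,\norm{\bw}_F^2 ,
\]
which is the claim.\qed

\begin{remark}\label{rem:selective}
The mixer enters only in the last line, one time step at a time. Hence Thm.~\ref{thm:main} and Eq.~\ref{eqn:rate} hold for input-dependent mixers $\bQ_t$, with $\max_t\norm{\bI-\bQ_t}_2$ in place of $\norm{\bI-\bQ}_2$.
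\end{remark}

\begin{remark}\label{rem:abs}
Replace the input gate $1-\lambda_i$ by $1-|\lambda_i|$, which is the diagonal case of the normalization of \citet{dubinin2026} and changes nothing for nonnegative gates. The first inequality above then holds with $|\lambda_i|$ in place of $\lambda_i$. For this layer, the two conditions $\norm{\bL}_2<1$ and $\norm{\bI-\bQ}_2<1$ alone therefore imply contraction.
\end{remark}

\begin{remark}\label{rem:varying}
Constancy of the gates cannot be dropped. Take $d=1$, $T=2$ and $\bQ=\frac1{10}$, with gate $0$ at the first step and $\frac34$ at the second. Then $\bw=(1,0)$ yields $\bu=\frac9{10}(1,\frac34)$, whose norm is $\frac98>1$.
\end{remark}

\subsection{Proof for Proposition~\ref{prop:sign} (Nonnegative gates are necessary)}\label{app:sign}

\begin{graybox}
\propsign*
\end{graybox}

Let $\lambda_i<0$, and define $\bQ$ by $\bI-\bQ=(1-\lambda_i)^{-1}\bI$, so that $\norm{\bI-\bQ}_2<1$. Choose $\bh,\bg$ with $\bw_t=\mathbf{0}$ for $t<T$ and $\bw_T=\mathbf{e}_i$, the $i$-th standard basis vector. Eq.~\ref{eqn:difference} gives $\bu_t=\mathbf{0}$ for $t<T$ and
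\[
    \bu_T=(1-\lambda_i)^{-1}(\bI-\bL)\mathbf{e}_i=\mathbf{e}_i .
\]
Thus $\bu=\bw\neq\mathbf{0}$, and the distance between $\bh$ and $\bg$ is preserved in every norm.\qed

\subsection{Proof for Theorem~\ref{thm:exact} (Exact constant for signed gates)}\label{app:exact}

\begin{graybox}
\thmexact*
\end{graybox}

We begin with the upper bound. Extend $\bw$ by zero for $t>T$ and let Eq.~\ref{eqn:difference} run on, so that $\bu_t$ decays geometrically. For complex $z$ with $|z|=1$, put $\hat\bu(z)=\sum_{t\ge1}\bu_tz^t$, and define $\hat\bv$ and $\hat\bw$ in the same way. Eq.~\ref{eqn:difference} becomes $\hat\bv=(\bI-\bQ)\hat\bw$ and $(\bI-z\bL)\hat\bu=(\bI-\bL)\hat\bv$. For fixed $z$, it follows that
\[
    \norm{\hat\bu(z)}_2^2=\varphi(\operatorname{Re}z),
    \qquad\text{where}\qquad
    \varphi(c)=\sum_{i=1}^d\frac{(1-\lambda_i)^2\,|\hat v_i(z)|^2}{1+\lambda_i^2-2\lambda_ic}.
\]
Each denominator is affine in $c$ and positive on $[-1,1]$. So $\varphi$ is convex there and is largest at an endpoint:
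\[
    \norm{\hat\bu(z)}_2^2\le\max\{\varphi(1),\varphi(-1)\}
    =\max\big\{\norm{\hat\bv(z)}_2^2,\ \norm{\bK\hat\bv(z)}_2^2\big\}
    \le L^2\norm{\hat\bw(z)}_2^2 .
\]
The last step uses that a real matrix has the same spectral norm on $\mathbb{C}^d$ as on $\mathbb{R}^d$. By Parseval's identity, the mean of $\norm{\hat\bu(z)}_2^2$ over the unit circle is $\sum_{t\ge1}\norm{\bu_t}_2^2$, and likewise for $\bw$. Averaging over $z$ and discarding the outputs with $t>T$ gives $\norm{\bu}_F\le L\norm{\bw}_F$.

For the lower bound, take a sign $\sigma\in\{1,-1\}$, a unit vector $\ba\in\mathbb{R}^d$, and $\bw_t=\sigma^t\ba$. The vectors $\by_t=\sigma^t\bu_t$ satisfy $\by_t=\sigma\bL\by_{t-1}+(\bI-\bL)(\bI-\bQ)\ba$. Since $\norm{\bL}_2<1$, they converge to
\[
    \by_\infty=(\bI-\sigma\bL)^{-1}(\bI-\bL)(\bI-\bQ)\ba .
\]
Consequently, $\norm{\bu}_F^2/\norm{\bw}_F^2=\frac1T\sum_{t=1}^T\norm{\by_t}_2^2\to\norm{\by_\infty}_2^2$ as $T\to\infty$. Here $\by_\infty=(\bI-\bQ)\ba$ for $\sigma=1$, and $\by_\infty=\bK(\bI-\bQ)\ba$ for $\sigma=-1$. Maximizing over $\sigma$ and $\ba$ shows that no constant below $L$ is valid for all $T$.\qed

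\end{document}
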